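\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Pe}{P_{\text{error}}}

\title{The Capacity of Dense Associative Memory from Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the capacity law of Krotov and Hopfield for a network of $N\to\infty$ neurons that stores independent unbiased binary patterns, with an energy of fixed power $n\geq2$. If a neuron in a stored pattern may be unstable with a fixed probability $p<1/2$, the capacity is asymptotic to $\alpha_nN^{n-1}$, with $\alpha_n$ an explicit function of $p$. If this probability must be below $1/N$, the capacity is asymptotic to $N^{n-1}/(2(2n-3)!!\ln N)$. Both formulas are proved as upper and lower bounds for the original update rule. The proof uses four moments of the noise and one Taylor expansion. It needs no exponential moments, truncation or large deviation estimates, and it quotes no limit theorem.
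\end{abstract}

\section{Introduction}

In an associative memory \cite{Hopfield} each stored pattern is held in place by its own term in the energy and disturbed by the terms of all the other patterns. The capacity is reached when this noise begins to overcome the signal. Krotov and Hopfield \cite{KH} calculated the capacity for an energy of power $n$ by finding the variance of the noise and then treating the noise as Gaussian. The resulting law is the main mathematical statement of their paper. The Gaussian step needs a justification, because perfect recovery depends on events of probability $1/N$, which convergence in distribution does not resolve.

The simplest rigorous treatment that we know, by Demircigil, Heusel, L\"owe, Upgang and Vermet \cite{DHLUV}, regards these events as large deviations and estimates an exponential moment of the noise. This takes some care, since the noise contains high powers of the overlaps between patterns, and it bounds the capacity from one side only. Is an event of probability $1/N$ rare enough to require such methods? Could the Gaussian calculation be justified as it stands?

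We show that it can, by a count of independent terms. Near capacity the noise is a sum of at least about $N^2/\ln N$ independent symmetric variables. Exchanging them one by one for Gaussians, as in Lindeberg's proof of the central limit theorem \cite{Lindeberg}, changes a smoothed probability by only $N^{-2}$ times a power of $\ln N$. This is negligible compared with $1/N$. Section~\ref{model} states the law, and sections~\ref{swap} and~\ref{cases} contain the entire proof.

\section{Associative memory with random patterns}\label{model}

The network has $N$ neurons $\sigma_i=\pm1$ and $K\geq2$ memories $\xi^\mu$, whose entries are independent fair signs. For a fixed integer $n\geq 2$ its energy is
\begin{equation}\label{energy}
E(\sigma)=-\sum_{\mu=1}^K\Big(\sum_{j=1}^N\xi^\mu_j\sigma_j\Big)^n .
\end{equation}
The update rule of \cite{KH} visits one neuron at a time and gives it whichever value has the lower energy. Ties may be broken in any way. Start the network in a given memory, say $\xi^1$, and let $\Pe$ be the probability that an update of a given neuron $i$ flips it. Averages are written $\langle\cdot\rangle$. All limits are for $N\to\infty$, and the constants in $O(\cdot)$ depend only on $n$.

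The law is expressed through the quantities
\[
a=(2n-3)!!,\qquad x=\sqrt{\frac{N^{n-1}}{aK}},\qquad \varphi(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad Q(x)=\int_x^\infty\varphi(u)\,du .
\]
We shall prove that, uniformly in $K$,\footnote{The first line cannot hold without some restriction on $x$. For $K\geq3$, two other memories may both equal $\xi^1$ with neuron $i$ flipped, so $\Pe\geq2^{-2N-1}$ by (\ref{gap}) and symmetry. This is much larger than $Q(x)$ if $n\geq3$ and $K=o(N^{n-2})$.}
\begin{equation}\label{law}
\Pe=\begin{cases}(1+o(1))\,Q(x), & x^2\leq3\ln N,\\[2pt] O(N^{-3/2}), & x^2>3\ln N.\end{cases}
\end{equation}
For large $x$ one has $Q(x)\sim\varphi(x)/x$, which is the expression for the error probability in \cite{KH}. Two capacities follow. For a fixed tolerance $0<p<1/2$, the largest $K$ with $\Pe<p$ is
\begin{equation}\label{cap1}
K^{max}=(1+o(1))\,\alpha_nN^{n-1},\qquad \alpha_n=\frac{1}{(2n-3)!!\,[Q^{-1}(p)]^2}.
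\end{equation}
The largest $K$ with $\Pe<1/N$ is
\begin{equation}\label{cap2}
K^{max}_{\text{no errors}}=(1+o(1))\,K_*,\qquad K_*=\frac{1}{2(2n-3)!!}\,\frac{N^{n-1}}{\ln N}.
\end{equation}
Moreover, for $K\leq K_*$ the memory $\xi^1$ is a fixed point with probability tending to one. Equations (\ref{cap1}) and (\ref{cap2}) are formulas (5) and (6) of \cite{KH}, with the criteria used there.

Several parts of this picture have been established before. For $n=2$ the value $N/(2\ln N)$ is treated in \cite{McEliece}, and Bovier \cite{Bovier} proved that it is sharp for fixed points. Newman \cite{Newman} proved that higher order networks store a multiple of $N^{n-1}$ patterns with small errors. For general $n$, the fixed point property for $K\leq(1-\varepsilon)K_*$ is proved in \cite{DHLUV}, for a related update rule based on local fields. That argument is adapted to sequences in \cite{Chaudhry}. Gayrard \cite{Gayrard} covers the energy-based rule within a more general theorem on mixed memories, which also gives sufficient conditions for almost sure stability and for stability of all the memories at once. Bounds for one step retrieval from noisy inputs are given in \cite{Bao}. None of these results is used below.

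\section{Replacing the noise by a Gaussian}\label{swap}

Multiplying the $j$-th entry of every memory and of the state by $\xi^1_j$, we may assume that $\xi^1=(1,\dots,1)$. Flipping neuron $i$ then changes the energy by
\begin{equation}\label{gap}
\Delta E=D(N-1)+\sum_{\mu=2}^K\xi^\mu_i\,D(S_\mu),\qquad S_\mu=\sum_{j\neq i}\xi^\mu_j,\qquad D(s)=(s+1)^n-(s-1)^n .
\end{equation}
The first term is the signal and the sum is the noise. The terms of the noise are independent. They are also symmetric, because $\xi^\mu_i$ is independent of $S_\mu$.

In the expansion of $\langle S_\mu^{2k}\rangle$ a product survives only if every index occurs an even number of times. There are $(2k-1)!!\,(N-1)\cdots(N-k)$ such products with $k$ distinct indices and $O(N^{k-1})$ others. The polynomial $D(s)$ equals $2ns^{n-1}$ plus lower powers of the same parity, so
\begin{equation}\label{moments}
\langle D(S_\mu)^2\rangle=4n^2aN^{n-1}\big(1+O(1/N)\big),\qquad \langle D(S_\mu)^4\rangle=O(N^{2n-2}).
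\end{equation}
Dividing (\ref{gap}) by the standard deviation $\Sigma$ of the noise therefore gives
\begin{equation}\label{normalized}
\frac{\Delta E}{\Sigma}=y-W,\qquad y=x\Big(1+O\Big(\frac1N+\frac1K\Big)\Big),\qquad W=\frac{X_1+\dots+X_M}{\sqrt M},
\end{equation}
where the $X_m$ are independent and symmetric, with $\langle X_m^2\rangle=1$ and $\langle X_m^4\rangle=O(1)$. For $n\geq3$ we take one term per memory, so $M=K-1$. For $n=2$ we have $D(s)=4s$, and we take the independent signs $-\xi^\mu_i\xi^\mu_j$ as the terms, so $M=(K-1)(N-1)$.

Now fix a smooth function $h$ with values in $[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $f(w)=h((w-b)/\delta)$, a step of width $\delta>0$ placed at $b$. In $\langle f(W)\rangle$, replace $X_1,\dots,X_M$ one at a time by independent standard Gaussians $G_1,\dots,G_M$. The $m$-th replacement turns $f(A+X_m/\sqrt M)$ into $f(A+G_m/\sqrt M)$, where $A$ is independent of $X_m$ and $G_m$. Expand both expressions around $A$. The terms up to third order have equal averages, since both variables have first three moments $0,1,0$. Only the fourth order remainders are left. After all $M$ replacements $W$ has become a standard Gaussian $Z$, and
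\begin{equation}\label{lindeberg}
\big|\langle f(W)\rangle-\langle f(Z)\rangle\big|\leq\sum_{m=1}^M\frac{\max|h^{(4)}|}{24\,\delta^4}\,\frac{\langle X_m^4\rangle+3}{M^2}\leq\frac{C}{M\delta^4},
\end{equation}
where $C$ depends only on $n$. The function $f$ lies between the indicators of $w\geq b+\delta$ and of $w>b$. The choices $b=y$ and $b=y-\delta$ thus give
\begin{equation}\label{sandwich}
Q(y+\delta)-\frac{C}{M\delta^4}\;\leq\; P(\Delta E<0)\;\leq\;\Pe\;\leq\; P(\Delta E\leq0)\;\leq\; Q(y-\delta)+\frac{C}{M\delta^4}.
\end{equation}

\section{The cases of small errors and of no errors}\label{cases}

It remains to evaluate (\ref{sandwich}) with $\delta=1/\ln N$. Recall that for all $x\geq0$ the tail $Q(x)$ lies between two positive constant multiples of $\varphi(x)/(1+x)$.

Suppose that $x^2\leq3\ln N$, which means $K\geq K_0=\lceil N^{n-1}/(3a\ln N)\rceil$. Then $1/M=O(N^{-2}\ln N)$ for every $n\geq2$, while $Q(x)\geq N^{-3/2-o(1)}$. Hence
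\[
\frac{C}{M\delta^4}=O\Big(\frac{\ln^5N}{N^2}\Big)=o\big(Q(x)\big).
\]
Also $|y-x|\leq\delta$ for large $N$ by (\ref{normalized}), and $\delta(1+x)\to0$, so
\[
|Q(y\pm\delta)-Q(x)|\leq2\delta\,e^{2\delta x}\varphi(x)=o\big(Q(x)\big).
\]
Both ends of (\ref{sandwich}) are therefore $(1+o(1))Q(x)$, which is the first line of (\ref{law}).

If $K<K_0$, add $K_0-K$ new random memories. They change $\Delta E$ by an independent symmetric amount, which is nonpositive with probability at least $1/2$. So $P(\Delta E\leq0)$ is at most twice its value at $K_0$. That value is $O(N^{-3/2})$, because $x^2=3\ln N-o(1)$ there. This is the second line of (\ref{law}).

Fix $0<\varepsilon<1$. By (\ref{law}), $\Pe=Q(x)+o(1)$ uniformly in $K$. The quantity $Q(x)$ is a strictly increasing function of $K/N^{n-1}$, equal to $p$ at $\alpha_n$. For large $N$ we thus have $\Pe<p$ whenever $K\leq(1-\varepsilon)\alpha_nN^{n-1}$, and $\Pe>p$ whenever $K\geq(1+\varepsilon)\alpha_nN^{n-1}$. This proves (\ref{cap1}).

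The value $K=K_*$ corresponds to $x^2=2\ln N$, so (\ref{law}) also gives
\[
N\Pe=O\Big(\frac1{\sqrt{\ln N}}\Big)\ \text{ for }K\leq K_*,\qquad N\Pe\geq N^{\frac{\varepsilon}{1+\varepsilon}-o(1)}\ \text{ for }K\geq(1+\varepsilon)K_* .
\]
This proves (\ref{cap2}). By the union bound over the $N$ neurons, for $K\leq K_*$ the memory is a fixed point with probability $1-O(1/\sqrt{\ln N})$. All the statements of section~\ref{model} are now proved.

\section{Relationship to the method of exponential moments}

The proof in \cite{DHLUV} has to control an average of the form $\langle\cosh(tS^{n-1})\rangle$, where $S$ is an overlap between two patterns. For $n\geq4$ this average would be infinite if $S$ were Gaussian. The overlaps are therefore cut at a power of $\ln N$ standard deviations. The outer part is handled by a large deviation bound, the inner part by a power series with a separate estimate of its tail, and finally $t$ is optimized. In the present proof large overlaps need no separate treatment, since they enter only through the moments (\ref{moments}). The two arguments compare as follows.

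\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{proof in \cite{DHLUV}} & \textbf{sections \ref{swap} and \ref{cases}}\\ \hline
input about the noise & exponential moment & four moments\\ \hline
large overlaps & truncation and tail bound & no separate step\\ \hline
update rule & local fields & original rule of \cite{KH}\\ \hline
$\Pe$ near capacity & upper bound & asymptotic value\\ \hline
formula (\ref{cap1}) & lower bound cited from \cite{Newman} & both bounds\\ \hline
formula (\ref{cap2}) & lower bound & both bounds\\ \hline
\end{tabular}
\end{center}

The replacement argument is Lindeberg's \cite{Lindeberg}, and its improvement when third moments agree is standard, see for example \cite{ODonnell}. It is also classical that finitely many moments give Gaussian tails at distances of order $\sqrt{\ln M}$ \cite{Rubin}. Our contribution is the observation that the crude additive estimate (\ref{lindeberg}) already determines the capacity. In particular, the Edgeworth expansion suggested in \cite{Chaudhry} as a way to justify the Gaussian calculation is not needed at the level $1/N$. The symmetry of the noise matters here. The usual Berry--Esseen bound, applied to an exponential model in \cite{Agliari}, has an error of order $M^{-1/2}$. At $K=K_*$ this is larger than $1/N$ for $n=2$ and $n=3$.

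\section{Discussion and conclusions}

Why does the Gaussian calculation of \cite{KH} give the right constant? The reason has three parts. First, the noise is a sum of independent symmetric terms with bounded normalized fourth moments. Second, smooth averages of such a sum differ from Gaussian ones by the inverse of the number of terms. Third, near capacity this number is much larger than $N$, while perfect recovery of one memory involves only probabilities of order $1/N$. The same count marks the limits of the argument. It treats fixed $n$, and it does not give the threshold for all $K$ memories to be exact fixed points at once, which involves probabilities of order $1/(NK)$.

The criteria of \cite{KH} refer to one update of one neuron. Two appendices, which the proof above does not use, connect them with the behavior of the whole network. Appendix A shows by the same replacement that $K_*$ is also the sharp threshold for a given memory to be a fixed point. Appendix B shows that errors stay small under repeated updates when $K/N^{n-1}$ is sufficiently small, which is the meaning given to capacity in \cite{Newman}.

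\section*{Appendix A. Instability of a memory above the capacity.}

Fix $\varepsilon>0$ and let $K\geq(1+\varepsilon)K_*$. We show that $\xi^1$ is a fixed point with probability tending to zero. For $n=2$ this is Bovier's result \cite{Bovier}. The smoothing of the maximum used below is taken from \cite{Chatterjee,CCK}.

For $\mu\geq2$ let $X^\mu\in\mathbb R^N$ be the vector whose $i$-th component is $-\xi^\mu_iD(\sum_{j\neq i}\xi^\mu_j)$, scaled to unit variance. These vectors are independent and have mean zero. Put $W=(K-1)^{-1/2}\sum_{\mu\geq2}X^\mu$. By (\ref{normalized}), a fixed point requires
\[
\max_iW_i\leq y,\qquad\text{where}\quad y\leq(1+o(1))\sqrt{\frac{2\ln N}{1+\varepsilon}} .
\]
Write $\|v\|=\max_i|v_i|$. Before scaling, every component of $X^\mu$ is at most $2n(|\sum_j\xi^\mu_j|+2)^{n-1}$ in absolute value, so $\langle\|X^\mu\|^3\rangle=O(1)$. For two distinct components $i,j$, condition on the sum $T$ of the other $N-2$ entries of $\xi^\mu$. Their covariance before scaling is
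\[
\big\langle\,\xi^\mu_iD(T+\xi^\mu_i)\;\xi^\mu_jD(T+\xi^\mu_j)\,\big\rangle=\tfrac14\big\langle\big(D(T+1)-D(T-1)\big)^2\big\rangle=O(N^{n-2}).
\]
All pairs thus have the same correlation $\gamma$, with $0\leq\gamma=O(1/N)$. A Gaussian vector with this covariance is $Z_i=\sqrt{1-\gamma}\,G_i+\sqrt\gamma\,G_0$, where $G_0,\dots,G_N$ are independent standard Gaussians. It satisfies $\langle\|Z\|^3\rangle\leq\langle\sum_iZ_i^{12}\rangle^{1/4}=O(N^{1/4})$. It also satisfies $P(\max_iZ_i\leq y+2)\to0$, because for every fixed $0<\theta<1$
\[
P\Big(\max_{i\geq1}G_i\leq\theta\sqrt{2\ln N}\Big)\leq\exp\Big(-NQ\big(\theta\sqrt{2\ln N}\big)\Big)\to0 .
\]

Let $\beta=\ln N$ and $L(w)=\beta^{-1}\ln\sum_ie^{\beta w_i}$, so that $\max_iw_i\leq L(w)\leq\max_iw_i+1$. The function $f(w)=1-h(L(w)-y-1)$ equals $1$ when $\max_iw_i\leq y$ and $0$ when $\max_iw_i\geq y+2$. The $k$-th derivative of $L$ along a vector $v$ is $\beta^{k-1}$ times the $k$-th cumulant of the numbers $v_i$ under weights proportional to $e^{\beta w_i}$. For $k\leq3$ it is therefore $O(\beta^{k-1}\|v\|^k)$, and the third derivative of $f$ along $v$ is $O(\beta^2\|v\|^3)$.

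Replace the vectors $X^\mu$ one at a time by independent copies of $Z$. The Taylor terms up to second order have equal averages, and each remainder contributes $O(\beta^2N^{1/4}K^{-3/2})$. Consequently
\[
P\big(\max_iW_i\leq y\big)\leq\langle f(W)\rangle\leq P\big(\max_iZ_i\leq y+2\big)+O\Big(\frac{N^{1/4}\ln^2N}{\sqrt K}\Big).
\]
The right side tends to zero, since $K\geq N/(2a\ln N)$.

\section*{Appendix B. Small errors under repeated updates.}

For every sufficiently small $\rho>0$ there is an $\alpha>0$, depending on $n$ and $\rho$, with the following property. If $K\leq\alpha N^{n-1}$, then with probability tending to one no sequence of updates started in any of the memories ever produces $\rho N$ errors. No claim is made that this $\alpha$ is sharp. The argument is a compact version of Newman's energy barrier \cite{Newman}. It concerns exponentially many states, and here an exponential moment is used.

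Take $\xi^1=(1,\dots,1)$ as before, let $\rho<1/2$, and flip a given set of $r=\lfloor\rho N\rfloor$ neurons. The first memory raises the energy by $N^n-(N-2r)^n\geq2rN^{n-1}$. Each other memory adds an independent copy of the symmetric variable $Y=(U+V)^n-(U-V)^n$, where $V$ and $U$ are the sums of its entries inside and outside the set.

Define $R\geq0$ by $R^2=U^2/(N-r)+V^2/r$. Then $R^2\leq N$, $|V|\leq\sqrt r\,R$ and $|U|+|V|\leq\sqrt N\,R$. Also $\langle e^{R^2/4}\rangle\leq2$, because the even moments of a sum of signs are at most those of a Gaussian with the same variance. The mean value theorem gives $|Y|\leq2n|V|(|U|+|V|)^{n-1}$. With $t=(16n\sqrt r\,N^{n-3/2})^{-1}$ we obtain $t|Y|\leq N^{1-n/2}R^n/8\leq R^2/8$. The inequality $\cosh u\leq1+u^2e^{|u|}$ now gives
\[
\langle e^{-tY}\rangle=\langle\cosh tY\rangle\leq1+N^{2-n}\big\langle R^{2n}e^{R^2/8}\big\rangle\leq1+C'N^{2-n},
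\]
where $C'$ depends only on $n$. By Markov's inequality, the flip fails to raise the energy with probability at most $\exp(-\sqrt{rN}/(8n)+C'\alpha N)$. There are at most $K(eN/r)^r$ choices of a memory and a set, so the probability of any failure is at most
\[
\exp\Big[N\Big(\rho\ln\frac e\rho-\frac{\sqrt\rho}{8n}+C'\alpha+o(1)\Big)\Big].
\]
This tends to zero if first $\rho$ and then $\alpha$ are taken small enough. When there is no failure, every state at distance $r$ from a memory has a higher energy than that memory. An update changes at most one neuron and never raises the energy, so a trajectory started in the memory never reaches distance $r$.

\end{document}
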